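# THE COST OF RANK-ONE UPDATING WITH LINEAR CORRECTORS FOR THE $P_*(\kappa)$-MATRIX LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-one updating replaces the Newton matrix by one whose scaling is out of date by a relative tolerance $\gamma\le 1/2$. For the $P_*(\kappa)$-matrix linear complementarity problem (LCP), we determine how many iterative refinement correctors, combined linearly in the best way, are then needed to halve the residual of a Newton system. The worst-case number is $\exp(\Theta(\gamma(\kappa+1)^{1/4}))$, up to a logarithmic factor, until it reaches order $\gamma^2n/\log^2n$.

We then consider short-step runs that stay within $n^{-3}$ of the central path, use one fixed tolerance, and provide enough correctors for every right-hand side. Each update and each corrector is charged $n^2$ operations. For $\log^5n\le\kappa\le n^{1/4}$, the optimal worst-case cost of halving the gap is $\Theta(\kappa^{3/4}n^3/\log n)$. A Dikin-type algorithm attains this bound.

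*Key words:* linear complementarity problem, $P_*(\kappa)$-matrix, rank-one updating, correctors, lower bound

## 1. Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the LCP asks for $x,s$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1}$$

For $u\in\Re^n$, let $\Sigma_+$ and $\Sigma_-$ be the sums of the positive parts and of the negative parts of the products $u_i(Mu)_i$. The matrix $M$ belongs to $P_*(\kappa)$ if $\Sigma_-\le(1+4\kappa)\Sigma_+$ for every $u$ [6].

Rank-one updating is due to Karmarkar [5], and it gives $O(n^3L)$ operations for convex quadratic programming [8]. Jansen et al. [4] accelerated Dikin-type affine scaling by high-order correctors. Wang, Huang and Zhou [11] combined the two techniques. With a constant tolerance $\gamma$ and $\sqrt n$ solves per iteration, they stated the bound $O((\kappa+1)n^3L)$ for (1). More recently, Ma, Végh and Vladu [7] showed that $O(\min\{(\kappa+1)\sqrt n,\ n^{9/8}\sqrt{\kappa+1}\})$ Newton systems suffice to halve the gap. That bound counts exact solves. We know of no earlier lower bound, in terms of $\kappa$, on the cost of using an outdated matrix.

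An outdated matrix leaves a first-order residual in the Newton equation. Estimate (8) of [11] removes this residual by an inequality that is justified only for nonnegative directions, so we use no result of [11]. We let correctors remove the residual, and ask how far the combination of the two techniques can be improved.

Theorem 1 shows that the number of correctors grows exponentially in $\gamma\kappa^{1/4}$. For a constant tolerance, such as the value $0.1$ suggested in [11], $\Omega(n/\log^2n)$ correctors can be necessary already for $\kappa=O(\log^4n)$. Theorem 2 shows that a tolerance of order $\kappa^{-1/4}\log n$ lowers the factor $\kappa$ in the total cost to $\kappa^{3/4}/\log n$ for $\log^5n\le\kappa\le n^{1/4}$, and also covers a wider range of $\kappa$. Theorem 3 shows that no fixed tolerance does better in that range.

Theorem 3 concerns one halving of the gap by the runs described in the abstract. Neither lower bound covers solvers that use $M^T$, coordinate-dependent tolerances, or fast matrix multiplication.

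## 2. An $r$-Order Corrector Scheme

Operations and inequalities on vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $n\ge2$, let $\mathcal F=\{(x,s)>0:s=Mx+q\}$, and let

$$\mathcal N_\infty(\beta)=\{(x,s)\in\mathcal F:\|xs-\mu e\|_\infty\le\beta\mu\},\qquad \mu=x^Ts/n.$$

We fix $\beta\in(0,1)$. The positive constants $c,C$, and those implied by asymptotic notation, depend at most on $\beta$.

A pair $(\tilde x,\tilde s)>0$ has *tolerance* $\gamma\in(0,1)$ at $(x,s)$ if

$$|x-\tilde x|\le\gamma\tilde x,\qquad |s-\tilde s|\le\gamma\tilde s. \tag{2}$$

Put $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, $J=S+XM$ and $\tilde J=\tilde S+\tilde XM$. The *correctors* for the system $Jd=b$ are given by

$$\tilde Jd^{(1)}=b,\qquad \tilde Jd^{(j+1)}=(\tilde J-J)d^{(j)}.$$

Each costs $O(n^2)$ operations when $\tilde J^{-1}$ is stored. Let $\mathcal K_r(b)$ be the span of the first $r$ correctors, and let $K=J\tilde J^{-1}$. Since $Jd^{(j)}=K(I-K)^{j-1}b$, the residuals $b-Jd$ with $d\in\mathcal K_r(b)$ are exactly the vectors

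$$p(K)b,\qquad p\text{ a real polynomial},\quad \deg p\le r,\quad p(0)=1. \tag{3}$$

The *corrector number* of $(x,s,\tilde x,\tilde s)$ is the least $r$ such that, for every $b$, some $d\in\mathcal K_r(b)$ satisfies $\|b-Jd\|_\infty\le\frac12\|b\|_\infty$. The coefficients may depend on all the data. Lower bounds on this number therefore apply to preconditioned GMRES as well.

The rest of this section constructs a norm in which the correctors can be estimated. Analysing Newton's method for (1) in a diagonally weighted norm is an idea of [7]. The weights there make the entries of $(I+M)^{-1}$ bounded. We need a bound on its spectral norm that does not depend on $n$.

**Lemma 1.** *Let $M\in P_*(\kappa)$ and $\Gamma=\sqrt{1+4\kappa}$. Then $A=(I+M)^{-1}-\frac12I$ exists, and*

$$\|Ah\|\le\Gamma\,\|(|h|-|Ah|)_+\|\qquad(h\in\Re^n).$$

*The same inequality holds for $A^T$.*

*Proof.* If $Mu=-u$, then $\Sigma_+=0$ and $\Sigma_-=\|u\|^2$, so $u=0$. Thus $A$ exists. Let $g=Ah$, $f=(|h|-|g|)_+$ and $u=h/2+g$. Then $Mu=h/2-g$, and

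$$u_i(Mu)_i=h_i^2/4-g_i^2\le(f_i^2-g_i^2)/2.$$

Hence $0\le u^TMu+4\kappa\Sigma_+\le(\Gamma^2\|f\|^2-\|g\|^2)/2$. The last assertion follows because $M\in P_*(\kappa)$ implies $M^T\in P_*(\kappa)$ ([10]; see also [7, Theorem 2.6]). ∎

For $p,p'\ge0$ put $\phi(p,p')=\min\{p^2,p^3/p'\}$, with $\phi(p,0)=p^2$. This function is increasing in $p$, and $\phi(tp,p')\le t^3\phi(p,p')$ for $t\ge1$.

**Lemma 2.** *For complex vectors $h,a$ let $g=Ah$, $y=A^Ta$, and*

$$\Psi_1^2=\sum_j\phi(|h_j|,|g_j|),\qquad \Psi_2^2=\sum_j\phi(|a_j|,|y_j|).$$

*Then $\|g\|\le2\Gamma\Psi_1$, $\|y\|\le2\Gamma\Psi_2$ and $|g|^T|y|\le1000\,\Gamma^{3/2}\Psi_1\Psi_2$.*

*Proof.* By homogeneity we may assume $\Psi_1=\Psi_2=1$. Let $z$ be uniform on the complex unit disc, and write $v^z=\mathrm{Re}(zv)$. For a scalar $v\ne0$, the density of $v^z$ is at most $2/(\pi|v|)$. Since $\int(p-|t|/2)_+^2dt=4p^3/3$, we get

$$\mathbb E\,(p-\tfrac12|t+v^z|)_+^2\le\phi(p,|v|)\qquad(t\in\Re,\ p\ge0). \tag{4}$$

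Lemma 1 and (4) give $\|g\|^2/4=\mathbb E\|g^z\|^2\le\Gamma^2$. The bound for $y$ is symmetric.

We next show that every vector $p\ge0$ satisfies

$$0.4\,p^T|g|\le|h|^T|y|+\Gamma\Big(\sum_j\phi(p_j+|a_j|,|y_j|)\Big)^{1/2}. \tag{5}$$

Denote the last term by $B$, and fix $z$. Choose a real diagonal $\Delta$ with $\|\Delta\|\le1/2$ such that $\Delta_{jj}g_j^z$ is the point of $[-|g_j^z|/2,|g_j^z|/2]$ nearest to $h_j^z$. With $f=h^z-\Delta g^z$ we have

$$|\Delta g^z|\le|h|,\qquad |f|\le(|h|-\tfrac12|g^z|)_+.$$

Let $\Pi$ be the projection onto the box $\{v\in\Re^n:|v|\le|y|\}$. There are real vectors $a^*$ and $y^*=A^Ta^*$ with

$$a^*=\Delta(y^*-\Pi y^*)+p\,\mathrm{sgn}(g^z).$$

Indeed, $I-\Delta A^T$ is nonsingular by Lemma 1, and Brouwer's theorem applies to the bounded continuous map $v\mapsto(I-\Delta A^T)^{-1}(p\,\mathrm{sgn}(g^z)-\Delta\Pi A^Tv)$. It follows that

$$f^Ty^*=(a^*-\Delta y^*)^Tg^z\ge p^T|g^z|-|h|^T|y|.$$

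Let $z'$ be a second uniform point of the disc. Since $-y^{z'}$ lies in the box, $|y^*-\Pi y^*|\le|y^*+y^{z'}|$. Therefore

$$|a^*+a^{z'}|-|y^*+y^{z'}|\le p+|a|-\tfrac12|y^*+y^{z'}|.$$

By Lemma 1 and (4), $\|y^*\|^2\le\mathbb E_{z'}\|y^*+y^{z'}\|^2\le B^2$. Thus $p^T|g^z|\le|h|^T|y|+B\|f\|$. Now average over $z$. We have $\mathbb E|g^z|=\frac4{3\pi}|g|$, and $\mathbb E\|f\|\le1$ by (4). This proves (5).

Taking $p=5|a|$ in (5) gives $2|a|^T|g|\le|h|^T|y|+15\Gamma$. Exchanging $A$ and $A^T$ gives $2|h|^T|y|\le|a|^T|g|+15\Gamma$. So both products are at most $15\Gamma$.

Finally, let $T=|g|^T|y|>0$. By symmetry we may assume that the indices with $|y_j|\le|g_j|$ contribute at least $T/2$. Set $p_j=T^{-1/3}|y_j|$ for these indices and $p_j=0$ otherwise. Then $\sum\phi(p_j,|y_j|)\le1$, so $\sum\phi(p_j+|a_j|,|y_j|)\le16$. Now (5) yields $0.2\,T^{2/3}\le19\Gamma$, which gives the result. ∎

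**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For $M\in P_*(\kappa)$ and $H=C_0(1+4\kappa)^{1/4}$, some diagonal matrix $W$ satisfies*

$$I\le W\le HI,\qquad \|WAW^{-1}\|\le H.$$

*Proof.* We pass from Lemma 2 to weights by a minimax argument of the kind used in Maurey's factorization theorem. Let $Y_1,Y_2$ be real positive semidefinite matrices with $\mathrm{tr}\,Y_1+\mathrm{tr}\,Y_2=1$. Take independent circular complex Gaussian vectors $h,a$ with these covariances. Write $\bar h_j^2=\mathbb E|h_j|^2$, and likewise for $a,g,y$. These variances are linear in $(Y_1,Y_2)$. Put

$$\Phi=\sum_j\big(\phi(\bar h_j,\bar g_j)+\phi(\bar a_j,\bar y_j)\big).$$

This function of $(Y_1,Y_2)$ is continuous and positive, so its minimum is positive.

A nondegenerate complex Gaussian variable has a finite moment of order $-3/2$. For $\bar g_j>0$, Hölder's inequality therefore gives

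$$\mathbb E\,\frac{|h_j|^3}{|g_j|}\le(\mathbb E|h_j|^9)^{1/3}(\mathbb E|g_j|^{-3/2})^{2/3}\le C\,\frac{\bar h_j^3}{\bar g_j}.$$

Hence $\mathbb E(\Psi_1^2+\Psi_2^2)\le C\Phi$. Also $\mathbb E|g_j||y_j|=\frac\pi4\bar g_j\bar y_j$. Lemma 2 now gives, with an absolute constant $C$,

$$\|\bar g\|^2+\|\bar y\|^2\le C\Gamma^2\Phi,\qquad \bar g^T\bar y\le C\Gamma^{3/2}\Phi.$$

Let $t=1/H$. For $\tau,\sigma\in[0,1]^n$ and $\delta\in(0,\infty)^n$ define

$$\nu=\tau^3+t^3\delta+t^4e,\qquad \nu'=\sigma^3+t^3\delta^{-1}+t^4e,$$

$$G=\tau^T\bar h^2-\nu^T\bar g^2+\sigma^T\bar a^2-\nu'^T\bar y^2.$$

The choice $\tau_j=\frac12\min\{1,\bar h_j/\bar g_j\}$, with $\tau_j=\frac12$ if $\bar g_j=0$, gives $\tau_j\bar h_j^2-\tau_j^3\bar g_j^2\ge\frac38\phi(\bar h_j,\bar g_j)$. Choose $\sigma$ similarly and optimize $\delta$. For $C_0$ large enough,

$$\sup_{\tau,\sigma,\delta}G\ge\tfrac38\Phi-2t^3\bar g^T\bar y-t^4(\|\bar g\|^2+\|\bar y\|^2)\ge\tfrac14\Phi.$$

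The function $G$ is linear in $(Y_1,Y_2)$, which ranges over a compact convex set. It is concave and continuous in $(\tau,\sigma,\delta)$. By the minimax theorem [9], one choice of $(\tau,\sigma,\delta)$ makes $G>0$ for all $(Y_1,Y_2)$.

Take one covariance of rank one and the other zero. Identifying vectors with diagonal matrices, we obtain $\tau,\sigma>0$ and

$$\|\nu^{1/2}A\tau^{-1/2}\|\le1,\qquad \|\sigma^{-1/2}A\nu'^{1/2}\|\le1.$$

The three-lines theorem gives $\|Q_1AQ_2\|\le1$ for the geometric means $Q_1=(\nu/\sigma)^{1/4}$ and $Q_2=(\nu'/\tau)^{1/4}$.

Since $\nu,\nu'\ge t^4e$, we have $Q_1,Q_2\ge tI$. Since $\nu\ge\tau t^2\delta^{2/3}$ and $\nu'\ge\sigma t^2\delta^{-2/3}$, we also have $Q_1Q_2\ge tI$. Set $W=H\min\{Q_1,I\}$. Then $I\le W\le HI$, $W\le HQ_1$ and $W^{-1}\le Q_2$. The lemma follows. ∎

For $(x,s)>0$ put $V=(XS)^{1/2}$, $D=(XS^{-1})^{1/2}$ and $P=(I+DMD)^{-1}$. Then $DMD\in P_*(\kappa)$, the matrix $J$ is nonsingular, and

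$$SJ^{-1}=VPV^{-1},\qquad XMJ^{-1}=V(I-P)V^{-1}. \tag{6}$$

Let $W$ be given by Lemma 3 for $DMD$, and define the *local norm* $\|v\|_*=\|WV^{-1}v\|$. Its operator norm and the spectral norm differ by a factor of at most $\chi H$, where $\chi^2=\max(xs)/\min(xs)$. For diagonal $\Delta_1,\Delta_2$ of norm at most $\rho$, (6) gives

$$\|(\Delta_1S+\Delta_2XM)J^{-1}\|_*\le\rho(1+2H)\le3\rho H. \tag{7}$$

We also need a distance estimate. Let $(x,s),(x',s')\in\mathcal F$ have midpoint $(\bar x,\bar s)$, with Newton matrix $\bar J$. Then $xs-x's'=\bar J(x-x')$ and $\bar x\bar s\ge xs/4$. By (6) and Lemma 1,

$$\Big\|\frac{x-x'}{\bar x}\Big\|,\ \Big\|\frac{s-s'}{\bar s}\Big\|\le\frac{8\Gamma\|xs-x's'\|}{\min(xs)}. \tag{8}$$

## 3. The Corrector Complexity

Let $r^*(n,\kappa,\gamma)$ be the largest corrector number over all $P_*(\kappa)$ problems of order $n$, all $(x,s)\in\mathcal N_\infty(\beta)$, and all pairs satisfying (2).

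**Theorem 1.** *For $\kappa\ge0$ and $0<\gamma\le1/2$,*

$$c\min\Big\{\exp\big(c\gamma(\kappa+1)^{1/4}\big),\frac{\gamma^2n}{\log^2n}\Big\}\le r^*(n,\kappa,\gamma)\le C\exp\big(C\gamma(\kappa+1)^{1/4}\big)\log((\kappa+1)n).$$

We need three lemmas. They use the classical connection between conformal maps and polynomial iterations [2]. The logarithmic substitution in the first also appears in [1].

**Lemma 4.** *Suppose that $\max(xs)/\min(xs)=O(1)$ and that (2) holds with $\gamma\le1/2$. Let $a=24\gamma H$ and $0<\delta\le1/2$. For some $r=O(\exp(a)(a+\log(H/\delta)))$ and every $b$, there is $d\in\mathcal K_r(b)$ with $\|b-Jd\|\le\delta\|b\|$. The coefficients of $d$ depend only on $a$ and $r$.*

*Proof.* Put $J_z=\tilde J+z(J-\tilde J)$. For $\tau\in[0,1]$, $J_\tau$ is the Newton matrix of a positive pair with $\chi=O(1)$. In the local norm of that pair, (7) with $\rho=2\gamma$ bounds $T=(J-\tilde J)J_\tau^{-1}$ by $a/4$. We have

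$$JJ_z^{-1}=(I+(1-\tau)T)(I+(z-\tau)T)^{-1}.$$

So $JJ_z^{-1}$ is analytic, with spectral norm at most $CH^2$, within distance $2/a$ of $[0,1]$.

Let $\eta=\exp(-a)$ and $\psi(\zeta)=-a^{-1}\log(1-(1-\eta)\zeta)$. Then $\psi(0)=0$ and $\psi(1)=1$. For $|\zeta|\le R=1+\eta/2$, the argument of the logarithm has positive real part and modulus in $[\eta/2,2]$. Hence $\psi(\zeta)$ is within $2/a$ of $[0,1]$.

Let $d$ be the sum of the first $r$ Taylor coefficients of $J_{\psi(\zeta)}^{-1}b$ at zero. Since $J_z^{-1}b=\sum_{j\ge0}z^jd^{(j+1)}$, we have $d\in\mathcal K_r(b)$. Cauchy's estimate gives

$$\|b-Jd\|\le CH^2\|b\|\sum_{j\ge r}R^{-j}\le3CH^2\eta^{-1}\exp(-r\eta/3)\|b\|.$$

The lemma follows. ∎

For the lower bound, let $m\ge8$ be a multiple of 4 and let $\epsilon=m^{-2}$. Let $Z$ be the cyclic shift $(Zz)_j=z_{j+1}$ on $\Re^m$, and define

$$N=((1+\epsilon)I-Z^T)((1+\epsilon)I-Z)^{-1},\qquad \hat N=\frac12\begin{pmatrix}N&-N\\-N&N\end{pmatrix}.$$

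Matrices of the form of $N$ arise from discounted games. The general bound in [3] gives $\kappa=O(m^5)$ for $N$, and we need a smaller value.

**Lemma 5.** *The matrix $\hat N$ is normal, $\hat Ne=0$, and $\hat N\in P_*(2m^4)$. With $\zeta_j=\exp(2\pi\mathrm ij/m)$, the vector $(\zeta,-\zeta)$ is an eigenvector with eigenvalue $\lambda_*=\exp(\mathrm i(\pi-\theta))$, where $2\pi/m\le\theta\le8.5/m$. Every nonzero eigenvalue satisfies $|\arg\lambda|\le\pi-\theta$.*

*Proof.* Write $u=(1+\epsilon)z-Zz$, so that $v=Nu=(1+\epsilon)z-Z^Tz$. At a positive local maximum or a negative local minimum of the cyclic sequence $z$, we have $u_jv_j\ge\epsilon^2z_j^2$. In particular, $\epsilon^2\|z\|^2\le m\Sigma_+$.

For a nonnegative cyclic sequence $y$,

$$\sum_j(y_{j+1}-y_j)^2\le\sum_j|y_{j+1}^2-y_j^2|\le2\sum_{j\text{ a local maximum}}y_j^2.$$

Applying this to the positive and negative parts of $z$ gives $\|z-Zz\|^2\le4\epsilon^{-2}\Sigma_+$. Thus

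$$\Sigma_-\le\|u\|\|v\|=\epsilon^2\|z\|^2+(1+\epsilon)\|z-Zz\|^2\le8m^4\Sigma_+,$$

and $N\in P_*(2m^4)$.

For $\hat N$ and a vector $(u',u'')$, the products at positions $j$ and $m+j$ add up to $\frac12u_j(Nu)_j$, where $u=u'-u''$. Splitting a product into two terms preserves the total and cannot decrease $\Sigma_+$. Hence $\hat N\in P_*(2m^4)$.

The matrix $N$ is circulant, so $\hat N$ is normal. At the frequencies $0$ and $\pi$, the eigenvalue of $N$ is 1. At a frequency $\xi\in(0,\pi)$ it is $\exp(\mathrm i(\pi-\theta(\xi)))$, where

$$\tan(\theta(\xi)/2)=\tan(\xi/2)+\epsilon/\sin\xi.$$

The derivative has the sign of $1-(1+\epsilon)\cos\xi$, which is positive for $\xi\ge2\pi/m$. At $\xi=2\pi/m$, the right side lies between $\tan(\pi/m)$ and $4.25/m$. This proves the spectral assertions. ∎

Given $r\ge1$, let $M_1$ be the direct sum of the blocks $c_j\hat N$, where

$$c_j=\tan\frac{\pi j}{2(100mr+1)},\qquad j=1,\dots,100mr.$$

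Then $M_1\in P_*(2m^4)$, and its order is $n_1=200m^2r$. With $q=e$, its central path is $(x,s)=(\mu e,e)$. Put

$$K_\mu=(I+\mu M_1)(I+M_1)^{-1}.$$

Let $b^*$ equal $\mathrm{Re}(\zeta,-\zeta)$ on every block, so that $\|b^*\|_\infty=1$.

**Lemma 6.** *Suppose that $1/2\le\mu<1$, $100r\le\mu^{-m/6}$ and $\|K-K_\mu\|\le n_1^{-5/2}/40$. Then $\|p(K)b^*\|_\infty>1/2$ for every polynomial $p$ as in (3).*

*Proof.* Let $f(\lambda)=p((1+\mu\lambda)/(1+\lambda))$. Let $F$ be the maximum of $|f|$ on the sector $\Lambda=\{|\arg\lambda|\le\pi-\theta\}\cup\{0,\infty\}$. By the maximum principle and symmetry, $F$ is attained on the closed ray through $\lambda_*$.

The complement of $\Lambda$ is mapped onto the unit disc by

$$z(\lambda)=\frac{\omega-1}{\omega+1},\qquad \omega=(-\lambda)^{\pi/(2\theta)}.$$

The only possible pole of $f$ corresponds to $z=0$ and has order at most $r$. So $|f|\le F|z|^{-r}$ outside $\Lambda$. At $\lambda=-1/\mu$ we have $f=1$. There $z\ge1-2\mu^{m/6}\ge1-1/(50r)$, because $\pi/(2\theta)\ge m/6$. Hence $F\ge0.98$.

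We now pass from the ray to the eigenvalues. Since $\mathrm{Re}\,\omega>0$ and $\pi/(2\theta)\ge1$,

$$|z'(\lambda)|\le\frac{\pi}{\theta}\,\frac{|\omega|}{|\lambda|(1+|\omega|^2)}\le\frac{m}{2(1+|\lambda|^2)}.$$

Use the spherical metric $|d\lambda|/(1+|\lambda|^2)$. Points outside $\Lambda$ but within distance $1/(mr)$ of it have $|z|\ge1-1/(2r)$. So $|f|\le2F$ on this whole neighbourhood of $\Lambda$. By Cauchy's estimate in the coordinate $\lambda$ or $1/\lambda$, $f$ is $4mrF$-Lipschitz along the ray.

Each point of the ray is within $\pi/(200mr)$ of some $c_j\lambda_*$. Thus $|f(c_j\lambda_*)|\ge0.9F$ for some $j$. On block $j$, the vector $p(K_\mu)b^*$ equals $\mathrm{Re}(f(c_j\lambda_*)(\zeta,-\zeta))$. Both $1$ and $\mathrm i$ occur in $\zeta$, so

$$\|p(K_\mu)b^*\|_\infty\ge0.9F/\sqrt2\ge0.63F.$$

It remains to replace $K_\mu$ by $K$. The hypotheses imply $1-\mu\ge2/m$. The inverse substitution $\lambda=(1-\eta)/(\eta-\mu)$ satisfies

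$$\frac{|\lambda'(\eta)|}{1+|\lambda|^2}=\frac{1-\mu}{|\eta-\mu|^2+|1-\eta|^2}\le m.$$

Hence $|p|\le2F$ on the discs of radius $1/n_1$ about the eigenvalues of $K_\mu$. The boundary of their union has length at most $2\pi$. Since $K_\mu$ is normal, the resolvents of $K_\mu$ and $K$ have norms at most $n_1$ and $2n_1$ on this boundary. Cauchy's formula gives

$$\|(p(K)-p(K_\mu))b^*\|\le4n_1^2F\|K-K_\mu\|\sqrt{n_1}\le0.1F.$$

Therefore $\|p(K)b^*\|_\infty\ge0.53F>1/2$. ∎

*Proof of Theorem 1.* The upper bound is Lemma 4 with $\delta=1/(2\sqrt n)$.

For the lower bound, let $m$ be the largest multiple of 4 not exceeding $\min\{(\kappa/2)^{1/4},6\gamma^{-1}\log n\}$. Put

$$R=\min\{\exp(\gamma m/6)/100,\ n/(200m^2)\},\qquad r=\lfloor R\rfloor,$$

omitting the second term if $m=0$. It suffices to prove $r^*>R$, which is clear if $r=0$.

If $r\ge1$, then $m\ge8$. Take $M=M_1\oplus0$ and $q=e$, with the central points $(\tilde x,\tilde s)=(e,e)$ and $(x,s)=((1-\gamma)e,e)$. Then (2) holds and $K=K_{1-\gamma}\oplus I$. Extend $b^*$ by zeros. By (3) and Lemma 6, the corrector number is at least $r+1$. ∎

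**Remark.** The same obstruction occurs for the Dikin right-hand side $-w^{\ell+1}/\|w^\ell\|$ of [11], where $w=xs$ and $\ell\ge1$. In the last example take $s=\tilde s=(e+\beta b^*/4)^{1/(\ell+1)}$, replace $M$ by $MS$, and adjust $q$ to keep $(x,s)$ feasible. Then $(x,s)\in\mathcal N_\infty(\beta)$, the matrix $K$ is unchanged, and $1+4\kappa$ grows by a factor of at most $5/3$.

The right-hand side is now proportional to $e+\beta b^*/4$. We have $Ke=e$, and the nonzero entries of $p(K)b^*$ occur in opposite pairs. So every combination of the first $r$ correctors leaves a relative residual larger than $\beta/10$ in the maximum norm.

## 4. The Total Computational Complexity

We use the updating rule of [11].

**The Rank-One Updating.** Initially $(\tilde x,\tilde s)=(x^0,s^0)$. After each iteration, reset $(\tilde x_i,\tilde s_i)$ to $(x_i,s_i)$ for every index $i$ at which (2) fails.

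Each reset changes one row of $\tilde J$ and keeps it nonsingular. So $\tilde J^{-1}$ can be updated in $O(n^2)$ operations.

The algorithm below takes $\kappa$ and $(x^0,s^0)\in\mathcal N_\infty(\beta)$ as input. It uses

$$\gamma=\min\Big\{\frac12,\frac{\log n}{100H}\Big\},\qquad \alpha=\frac{c_0}{H^3},$$

where $c_0>0$ is small enough in terms of $\beta$.

**Step 0:** Set $(x,s)=(\tilde x,\tilde s)=(x^0,s^0)$ and $w=xs$. Compute $\tilde J^{-1}$.

**Step 1:** Stop if $x^Ts\le\varepsilon$. Otherwise replace the target $w$ by $w-\alpha w^2/\|w\|$, and set $(x',s')=(x,s)$.

**Step 2:** Let $b=w-x's'$. If $\|b\|\le\min\{\alpha,n^{-3}\}\min(w)$, go to Step 4.

**Step 3:** With $J$ and $\chi$ taken at $(x,s)$, use Lemma 4 to find $d$ with $\|b-Jd\|\le\|b\|/(4\chi H)$. Add $(d,Md)$ to $(x',s')$ and go to Step 2.

**Step 4:** Set $(x,s)=(x',s')$, perform the rank-one updating, and go to Step 1.

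**Theorem 2.** *If $\log(\kappa+1)\le n^{1/9}$ and $\varepsilon\le(x^0)^Ts^0/2$, the algorithm finds $(x,s)\in\mathcal F$ with $x^Ts\le\varepsilon$ in*

$$O\Big(\Big((\kappa+1)^{1/2}+\frac{(\kappa+1)^{3/4}}{\log n}\Big)n^3\log\frac{(x^0)^Ts^0}{\varepsilon}\Big)$$

*operations of real arithmetic.*

To state the converse, define a *run* to be a sequence $(x^t,s^t)\in\mathcal F$, together with numbers $\mu_t$, such that

$$x^0s^0=e,\qquad \mu_0=1,\qquad \|x^ts^t-\mu_te\|\le n^{-3},\qquad 0\le\mu_t-\mu_{t+1}\le n^{-1/2}.$$

The run ends at the first $t$ with $\mu_t\le1/2$. For a tolerance $\gamma$, its *cost* is $n^2(U+\sum_tr_t)$. Here $U$ is the number of rank-one updates and $r_t$ is the corrector number at iterate $t$.

**Theorem 3.** *Let $n$ be sufficiently large and $\log^5n\le\kappa\le n^{1/4}$.*

*(i) There is a $P_*(\kappa)$ problem of order $n$ with $\mathcal F\ne\emptyset$ on which every run, with every tolerance $\gamma\in(0,1)$, costs at least $c\kappa^{3/4}n^3/\log n$.*

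*(ii) On every $P_*(\kappa)$ problem, the algorithm started from $x^0s^0=e$ and continued until its target is at most $e/2$ produces a run of cost at most $C\kappa^{3/4}n^3/\log n$.*

Lemma 6 makes large tolerances expensive. To make small ones expensive, we add a problem whose central path oscillates. For even $k$, consider the LCP of order $3k$ given, for $1\le i\le k$, by

$$s_i'=x_i',\qquad s_i=x_i-x_{i-1}+5,\qquad s_i''=x_i''+z, \tag{9}$$

where $x_0=\sum_jx_j'$ and $z=\sum_{j=1}^k(-1)^js_j$.

**Lemma 7.** *The matrix of (9) belongs to $P_*(3k^2)$. On its central path all $s_i''$ are equal. For large $k$, their common value alternates $\Omega(k)$ times between values above $3$ and values below $1+\sqrt2$ as $\mu$ decreases from $1$ to $1/2$.*

*Proof.* Denote increments of the $x$-variables and $s$-variables by $u$ and $v$. The first group of equations gives $|u_0|\le\sqrt{k\Sigma_+}$. Since $v_i=u_i-u_{i-1}$,

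$$|u_i|+|v_i|\le|u_{i-1}|+2\sqrt{(u_iv_i)_+}.$$

Summing, we find $|u_j|+\sum_{i\le j}|v_i|\le3\sqrt{k\Sigma_+}$ for all $j$. So the second group contributes at most $9k\Sigma_+$ to $\Sigma_-$. The increment $\dot z$ of $z$ satisfies $\dot z^2\le9k\Sigma_+$, and $u_i''v_i''\ge-\dot z^2/4$. Altogether $\Sigma_-\le12k^2\Sigma_+$.

On the central path with $\mu\le1$, put $y_i=x_i/\sqrt\mu$. Then

$$y_0=k,\qquad y_{i-1}=y_i-1/y_i+5/\sqrt\mu.$$

The right side is an increasing function of $y_i$ with fixed point $\sqrt\mu/5$. Thus $y_i$ decreases with $i$ and stays above this point, and $0<s_1<\dots<s_k<5$. For $i\ge1$, $y_i$ is continuous and strictly increasing in $\mu$.

Let $k/6\le j\le(k-1)/5$. At $\mu=1$ we have $y_j\ge k-5j\ge1$. At $\mu=1/2$ we have $y_j<1$, since otherwise each of the first $j$ decrements would exceed 6. So $y_j=1$ at exactly one $\mu\in[1/2,1]$, and this value increases with $j$.

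At that point $s_j=x_j\le1$ and $s_{j+1}>4$. Since $z=(s_2-s_1)+(s_4-s_3)+\cdots$, we get $z>3$ for odd $j$ and $z<2$ for even $j$. The formula $s_i''=(z+\sqrt{z^2+4\mu})/2$ finishes the proof. ∎

*Proof of Theorem 2.* For $\alpha\le1/2$, Step 1 preserves the order of the entries of $w$ and does not increase $\max(w)/\min(w)$. It multiplies $e^Tw$ by at most $1-\alpha/\sqrt n$. Hence $\chi=O(1)$ throughout, and each halving of $e^Tw$ takes $O(H^3\sqrt n)$ iterations.

Consider one iteration, scaled so that $\min(w)=1$, in the local norm at $(x,s)$. The first residual satisfies $\|b\|=O(\alpha)$, so $\|b\|_*=O(H\alpha)$. Step 3 gives $\|b-Jd\|_*\le\|b\|_*/4$, and thus $\|Jd\|_*\le\frac54\|b\|_*$. By (6) and Lemma 3,

$$\|X^{-1}d\|+\|S^{-1}Md\|\le CH\|b\|_*. \tag{10}$$

Suppose that all previous passes through Step 3 have halved $\|b\|_*$. Then the sum of the left sides of (10), including the present pass, is $O(H^2\alpha)$. This is at most $1/(15H)$ for small $c_0$. In particular, the trial points stay positive.

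The next residual is $b-\bar Jd$, where $\bar J$ is the Newton matrix at the midpoint of the two trial points. By (7),

$$\|b-\bar Jd\|_*\le\tfrac14\|b\|_*+\tfrac15\|Jd\|_*\le\tfrac12\|b\|_*.$$

By induction every pass halves the residual, so $O(\log(nH))$ passes suffice.

Since $24\gamma H\le0.24\log n$, one iteration uses $O(n^{0.24}\log^2(nH))=O(n^{0.47})$ correctors. It changes $(\log x,\log s)$ by $O(1/H)$ in the Euclidean norm, hence by $O(\sqrt n/H)$ in the 1-norm. An update of index $i$ requires $\log x_i$ or $\log s_i$ to have moved by at least $\gamma/2$ since the previous reset. So there are on average $O(\sqrt n/(\gamma H))$ updates per iteration. This bound also dominates the number of correctors.

The work per halving is therefore $O(H^2n^3/\gamma)=O((H^2+H^3/\log n)n^3)$. The first inverse and the coefficients in Lemma 4 are computed once, in $O(n^3)$ operations. ∎

*Proof of Theorem 3.* For (ii), the targets are $\mu_te$ with $\mu_t=(1-\alpha/\sqrt n)^t$, so the iterates form a run. Lemma 4 gives $r_t=O(n^{1/4})$. The counts in the preceding proof give the bound, because $H\ge\log n$.

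For (i), let $m$ be the largest multiple of 4 with $2m^4\le\kappa$, and let $k$ be the largest even integer with $3k^2\le\kappa$. Put $r=\lfloor n/(400m^2)\rfloor$. Take the direct sum of the problem $(M_1,e)$ and $\lfloor n/(6k)\rfloor$ copies of (9). Complete it to order $n$ with equations $s_i=1$. By Lemmas 5 and 7, the matrix belongs to $P_*(\kappa)$.

By (8), iterate $t$ of any run is within relative distance $O(\sqrt\kappa\,n^{-3})$ of the central point with parameter $\mu_t$. Let $\gamma_0=24(\log n)/m$. Since $\kappa\ge\log^5n$, we have $\gamma_0=o(1)$.

*Case 1: $\gamma\ge\gamma_0$.* At least $\gamma\sqrt n/4-1\ge\sqrt n/m$ iterates satisfy $1-\gamma/2\le\mu_t\le1-\gamma/4$. At these iterates no coordinate of the block $M_1$ has yet been updated. On this block, therefore,

$$K=SP+X(I-P),\qquad P=(I+M_1)^{-1}.$$

By Lemma 1, $\|K-K_{\mu_t}\|=O(\kappa n^{-3})=o(n^{-5/2})$. Also $\mu_t^{-m/6}\ge\exp(\gamma m/24)\ge n\ge100r$. Lemma 6 gives $r_t>r$ at each of these iterates. Since $m^6\le\sqrt n$,

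$$\sum_tr_t\ge r\sqrt n/m=\Omega(n^{3/2}/m^3)=\Omega(\kappa^{3/4}n).$$

*Case 2: $\gamma<\gamma_0$.* There are at least $n/7$ coordinates of the type $s''$, and they coincide on the central path. Apply (8) to two central points whose parameters are at least $1/3$ and differ by at most $n^{-1/2}$. It shows that the logarithm of each such coordinate changes by $O(\sqrt{\kappa/n})=o(\gamma_0)$. The same bound then holds between consecutive iterates.

Every $\mu\in[1/2,1]$ is within $n^{-1/2}$ of some $\mu_t$. By Lemma 7 and (2), each stored value $\tilde s_i''$ therefore alternates $\Omega(k)$ times between values above $2.8$ and values below $2.6$. One update changes its logarithm by $O(\gamma_0)$. Hence

$$U=\Omega(nk/\gamma_0)=\Omega(\kappa^{3/4}n/\log n).$$

In both cases the cost is $\Omega(\kappa^{3/4}n^3/\log n)$. ∎
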